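# HUB: Optimal Active Learning over Adversarially Corrupted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of corrupted nodes in a graph from label queries, in the model of Bressan et al. [3], where the corrupted nodes have at most $b$ honest neighbors in total. The best known efficient algorithm uses $b\sqrt{\log n}\,\mathrm{polylog}(1/\gamma)/\gamma$ queries to reach error $\gamma n$. It also needs the frontiers of large honest sets to exceed $b$ by a factor of more than $\sqrt{\log n}/\gamma^6$. We give a combinatorial algorithm, HUB, which needs only that these frontiers exceed $b$ and which uses $O(b/\gamma)$ queries. This threshold is exact. More generally, HUB has minimax optimal query complexity on arbitrary graphs, with no expansion assumption. We also show that, under a hardness assumption on noisy linear equations, the model has an information–computation gap in the number of queries.

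## 1 Introduction

Fake accounts in a social network are cheap to create and to link to each other. It is much harder to persuade real users to link to them. Since checking an account is costly, one would like to exploit this asymmetry and find most fake accounts after few checks. Classical defenses assume that the honest network mixes rapidly and that few *edges* leave it [4].

Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi [3] recently posed this task as active learning against a stronger adversary. The adversary may add any number of edges, provided that at most $b$ honest *nodes* become adjacent to corrupted ones. Their sum-of-squares algorithm misclassifies at most $\gamma n$ of the $n$ nodes with probability $1-\delta$. It uses

$$O\Big(\frac{\mathrm{polylog}(1/\gamma)}{\gamma}\big(b\sqrt{\log n}+\log\tfrac1\delta\big)\Big)\ \text{queries, provided that}\ \ b\le O\Big(\frac{\gamma^6\,\partial_{\eta n}}{\log^3(1/\gamma)\sqrt{\log n}}\Big).\tag{1}$$

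Here $\eta=O(\gamma/\log(1/\gamma))$, and $\partial_{\eta n}$ measures the vertex expansion of large honest sets. They suggest that the factor $\sqrt{\log n}$ in the condition can be viewed as an information–computation gap. Their theorem leaves open whether this gap is real, how much expansion is needed, and what the optimal number of queries is.

Other methods for active learning on graphs do not answer these questions. Label selection bounds the error by the number of cut edges [5, 6], and the $S^2$ algorithm [2] pays for every endpoint of a cut edge. As observed in [3], both quantities can be far larger than $b$.

Chien, Zhou and Li [1] met a similar difficulty when extending $S^2$ to hypergraphs. Two differently labeled nodes certify that a hyperedge is cut, however large it is. Their algorithm $HS^2$ then removes the entire hyperedge, so its searches can be charged to cut hyperedges instead of boundary nodes. We apply this idea to a hypergraph that the learner builds for itself. Each removal will be charged to one of the $b$ honest neighbors.

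We obtain three sets of results. First, HUB uses $O((b+k+\log(1/\delta))/\gamma)$ queries on every graph, where $k$ counts the pieces into which the actual attack splits the bulk of the honest nodes. It knows neither $b$ nor $k$, and we prove a matching lower bound. Second, $b<\partial_{\lfloor\gamma n/8\rfloor}$ implies $k\le1$, whereas at equality even an unbounded learner may need $\Omega(n)$ queries. Hence there is no computational gap in the tolerable budget. Third, we study how many queries are needed below this threshold. An unbounded learner needs only $O(\log(1/\delta))$. Under a condition weaker than that in (1), an efficient learner needs a number independent of $b$ and $n$. In contrast, for any constant ratio of expansion to budget and a suitable constant $\gamma$, efficient learners need $\Omega(b)$ queries under an exponential hardness assumption.

Several of our tools have precedents. Kleinberg [7] and Feige and Mahdian [8] showed that sets cut off by few nodes can be detected from samples whose size does not depend on $n$. The latter also used tree decompositions similar to ours. We maintain such a decomposition while certified nodes are deleted, which is what gives an efficient learner without expansion. Our validation step is Littlestone's online-to-batch conversion [9].

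Section 2 states the problem. Section 3 presents HUB and compares it with (1). Section 4 treats expanding graphs. Complete proofs are in the supplement.

## 2 Problem formulations

The learner sees a graph $G=(V,E)$ with $n$ nodes. An unknown set $I\subseteq V$ with $|I|\le n/2$ is *corrupted*, and $H=V\setminus I$ is *honest*. The *frontier* of a set consists of the nodes outside it that have a neighbor in it. Let $B\subseteq H$ be the frontier of $I$. The adversary has *budget* $b$ if $|B|\le b$.

A query at $v$ returns $f(v)=\mathbb 1\{v\in I\}$. Fix $\gamma,\delta\in(0,1/2]$. A learner has *query complexity* $q$ on an instance if, with probability at least $1-\delta$, it makes at most $q$ queries and returns $\hat I$ with $|\hat I\triangle I|\le\gamma n$. If a hard limit $q$ is prescribed, the learner can be stopped there.

Following [3], define

$$\partial_m=\min\{\,|\text{frontier of }S\text{ in }G[H]|\ :\ S\subseteq H,\ m\le|S|\le|H|-m\,\}.$$

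This quantity is nondecreasing in $m$. Whenever we use it below, we take $m=\lfloor\gamma n/8\rfloor$ and assume $m\ge1$.

*Remark 2.1.* In [3], expansion is measured in an original honest graph, to which the adversary may add edges. Adding edges can only increase $\partial_m$, so our upper bounds cover that formulation.

## 3 HUB without an expansion assumption

If an edge has endpoints with different labels, its honest endpoint belongs to $B$. Deleting that endpoint removes all of its cut edges at once, and this can happen at most $b$ times. One could find such edges by bisecting paths, as in $HS^2$, but each search might cost $\log n$ queries. We arrange the graph so that one query is enough.

HUB maintains a set $Z\subseteq B$ of deleted nodes and a family of node-disjoint trees in $G-Z$. Nodes of $V\setminus Z$ that lie in no tree are *free*.

**Definition 3.1 (Hubs and twigs).** Each tree is either *rooted* or *loose*. The root of a rooted tree is its *hub*, whose label has been queried. The subtree at each child of the hub is a *twig*, and that child is the twig's *link*. A loose tree counts as one twig and has no link.

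The rooted trees play the role of hyperedges. A hub and a link with different labels certify that their hyperedge is cut. The current *guess* labels $Z$ honest, gives each rooted tree the label of its hub, and labels loose trees corrupted.

> **Algorithm 1: HUB**
>
> **Input:** $G,\gamma,\delta$. **Output:** a labeling of $V$.
>
> Set $t_0=\lceil\ln(4/\delta)\rceil$. For $t=t_0,2t_0,4t_0,\dots$, run the following stage.
>
> 1. Set $\tau=\lfloor\gamma n/(16t)\rfloor$ and $s=\lceil64t/\gamma\rceil$. If $\tau=0$, query all nodes and return their labels.
> 2. Start with $Z=\emptyset$ and no trees. Call GROW and record the guess.
> 3. Repeat $s$ times. Draw $x$ uniformly from $V$. If $x$ lies in a twig with link $a$ and hub $h$, query $a$. Call the draw a *hit* if $f(a)\ne f(h)$. On a hit:
>    - If $|Z|=t$, go to step 4.
>    - Otherwise add the honest one of $a,h$ to $Z$. Remove their tree, making its other nodes free. Call GROW and record the new guess.
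> 4. Query $s$ fresh independent uniform nodes. If a recorded guess errs on at most a $3\gamma/4$ fraction of them, return it.

Recall that every tree has a *centroid*, a node whose deletion leaves components of at most half the tree's size.

> **Algorithm 2: GROW**
>
> While a free node exists:
>
> 1. If some free node $x$ has a neighbor in a tree, attach $x$ to that neighbor as a leaf. Otherwise make any free node $x$ a new loose tree.
> 2. If the twig containing $x$ now has $2\tau$ nodes, *split* it: detach it from its hub, if any, root it at a centroid, and query this new hub.

Besides $b$, the analysis needs one parameter.

**Definition 3.2 (Fragmentation).** The fragmentation $k$ is the least number of components of $G[H\setminus B]$ that together contain all but at most $\gamma n/4$ nodes of $H\setminus B$.

Expansion constrains every set that the adversary might attack. Fragmentation depends only on the set $B$ that it did attack.

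**Theorem 3.3.** On every instance with budget $b$ and fragmentation $k$, HUB has query complexity at most

$$\mathcal Q^*=\frac{328}{\gamma}\max\Big\{2(b+k),\ \Big\lceil\ln\frac4\delta\Big\rceil\Big\}.$$

On the same event of probability at least $1-\delta$, its running time is $O\big((b+k+\log\frac1\delta)(n+|E|)\big)$.

*Proof (sketch).* At most $b$ twigs meet $B$, and every other twig has a single label. Thus a guess is accurate unless hits are frequent, and there can be at most $b$ hits in a stage. The delicate point is that one removal may free almost all nodes. A marking argument shows that each removal nevertheless costs only two further hubs, amortized over the stage. ∎

Every term in this bound is necessary.

**Theorem 3.4.** Let $b,k\ge1$, $\gamma\le1/160$ and $\delta\le1/16$, and let $n$ be sufficiently large. Suppose that a learner has query complexity $q$ on all $n$-node instances with budget $b$ and fragmentation at most $k$. Then

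$$q=\Omega\Big(\frac{b+k+\log(1/\delta)}{\gamma}\Big),$$

even if it knows $b$ and $k$ and has unlimited time.

### 3.1 Comparison with vertex expansion

Expansion enters through the following fact.

**Lemma 3.5.** If $X\subseteq V$ and $|X|<\partial_m$, then $G[H\setminus X]$ has a component with more than $|H|-m$ nodes.

Taking $X=B$ gives $k\le1$, so Theorem 3.3 yields the next result.

**Corollary 3.6.** If $b<\partial_m$, then HUB has query complexity $O((b+\log(1/\delta))/\gamma)$.

Compared with (1), the query bound loses both $\sqrt{\log n}$ and $\mathrm{polylog}(1/\gamma)$. The required ratio of expansion to budget falls from $\gamma^{-6}\log^3(1/\gamma)\sqrt{\log n}$ to anything above one. The budget cannot be raised by even one node.

**Proposition 3.7.** Let $\gamma\le1/8$, $\delta\le 1/3$ and $1\le b\le m$, with $n$ sufficiently large. No learner has query complexity $n/4$ on all instances with budget $b$ and $\partial_m=b$.

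## 4 Recovery with an expansion assumption

The instances behind Theorem 3.4 do not satisfy $b<\partial_m$. We now ask whether this promise can save queries. The answer depends on the running time allowed.

### 4.1 Unbounded-time case

With unlimited time, the graph alone nearly determines the partition. Labels are needed only to tell the two sides apart.

**Proposition 4.1.** A learner that is given $b$ can achieve query complexity $O(\log(1/\delta))$ on all instances with $b<\partial_m$.

### 4.2 Polynomial-time case

With enough expansion, this can be done efficiently by repeatedly removing sparse cuts, as in the usual construction of balanced separators [11].

**Theorem 4.2.** There are an absolute constant $C$ and a polynomial-time learner, not given $b$, with query complexity $O(\gamma^{-1}\log(1/(\gamma\delta)))$ whenever

$$\partial_m>C\,b\sqrt{\log n}/\gamma.$$

If $b$ is given, $O(\log(1/\delta))$ queries suffice.

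For small $\gamma$, the condition in (1) implies this one. Thus the term $b\sqrt{\log n}$ in (1) can be dropped altogether in that regime.

For constant ratios $\partial_m/b$, we show that the dependence on $b$ is computationally necessary.

**Definition 4.3 (Noisy linear equations).** Fix a prime $p$ and an integer $c$. An instance of $\mathrm{LIN}(p,c)$ has a hidden uniform $x\in\mathbb F_p^N$ and $M=cN$ independent equations. Each equation has three independent uniform variable indices and three independent uniform nonzero coefficients. Its right side is the value at $x$ with probability $0.9$, and is uniform otherwise. The task is to find an assignment satisfying at least $3M/4$ equations.

**Theorem 4.4.** Fix $\alpha\ge1$. Let $p$ be the least prime exceeding $2000\alpha^3+1$, and set $\gamma=1/(40p^2)$ and $\delta=1/3$. Suppose that a polynomial-time learner, given $b$, has query complexity $q(b)$ whenever $\partial_m>\alpha b$. Then for every constant $c\ge2000^2p^5$, $\mathrm{LIN}(p,c)$ can be solved with probability $2/3-o(1)$ in time $2^{q(N)}\mathrm{poly}(N)$.

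*Remark 4.1.* The reduction is unconditional, and is in the style of Feige [13]. To obtain a lower bound, assume that $\mathrm{LIN}(p,c)$ needs time $2^{\Omega(N)}$ for each prime $p$ and all large constants $c$. This is an exponential, prime-field version of Alekhnovich's assumption [12]. It is unproved, but is supported by linear-degree sum-of-squares lower bounds [14]. Under it, efficient learners need $\Omega(b)$ queries in Theorem 4.4, matching Corollary 3.6 at constant $\gamma$. Unbounded learners need $O(1)$ queries on the same instances.

*Remark 4.2.* The factor $1/\gamma$ is optimal on general graphs by Theorem 3.4. We do not determine the best dependence on $\gamma$ for efficient learners under the promise $b<\partial_m$.

## References

[1] I. Chien, H. Zhou and P. Li. $HS^2$: Active learning over hypergraphs. arXiv:1811.11549, 2018.

[2] G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. COLT, 2015.

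[3] M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

[4] H. Yu, P. Gibbons, M. Kaminsky and F. Xiao. SybilLimit: A near-optimal social network defense against Sybil attacks. IEEE S&P, 2008.

[5] A. Guillory and J. Bilmes. Label selection on graphs. NIPS, 2009.

[6] J. John, S. Meierhans and M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.

[7] J. Kleinberg. Detecting a network failure. FOCS, 2000.

[8] U. Feige and M. Mahdian. Finding small balanced separators. STOC, 2006.

[9] N. Littlestone. From on-line to batch learning. COLT, 1989.

[10] U. Feige, M. Hajiaghayi and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. SIAM J. Comput., 2008.

[11] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.

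[12] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[13] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[14] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC, 2009.

## 5 Supplementary material

### 5.1 Proof of Theorem 3.3

We use four lemmas. The first three concern a single stage with $\tau\ge1$.

**Lemma 5.1.** After each call to GROW, the trees partition $V\setminus Z$, every twig has fewer than $2\tau$ nodes, and every loose tree spans a component of $G-Z$. Moreover, $Z\subseteq B$, and every hit identifies a node of $B\setminus Z$.

*Proof.* GROW runs until no node is free. Twigs grow one node at a time, and a split produces twigs of size at most $\tau$. This proves the first two claims.

A loose tree is started at $x$ only when no free node has a neighbor in a tree. At that moment the whole component of $x$ in $G-Z$ is free. The loose tree then grows until it is split or spans that component. In the latter case it never changes again, since later deletions occur in rooted trees, which lie in other components.

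At a hit, $a$ and $h$ are adjacent nodes outside $Z$ with different labels. The honest one therefore lies in $B\setminus Z$. ∎

**Lemma 5.2.** A stage with $d$ removals performs at most $n/\tau+2d$ splits.

*Proof.* When a twig is split, mark all of its $2\tau$ nodes. When a tree is removed, unmark its nodes. Free nodes are thus unmarked.

A twig is born either in a split, with at most $\tau$ nodes, or as one unmarked node. Until it is split, it gains only unmarked nodes. Hence it contains at most $\tau$ marks, and splitting it increases the number of marked nodes by at least $\tau$.

A rooted tree is born with $2\tau$ marks. It never gains any, because a twig leaves its tree when it is split. Hence each removal erases at most $2\tau$ marks. After $r$ splits and $d$ removals, we have $r\tau-2\tau d\le n$. ∎

**Lemma 5.3.** Let $\mu$ be the probability that the next draw is a hit. The current guess errs on at most $\mu n+2\tau(b+k)+\gamma n/4$ nodes.

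*Proof.* Hubs and nodes of $Z$ are labeled correctly, so all errors lie in twigs. At most $b$ twigs meet $B$, and they contain at most $2\tau b$ nodes. Every other twig has a single true label, since it is connected and every edge with differently labeled endpoints meets $B$.

If such a twig has a link $a$ and hub $h$, it is mislabeled only when $f(a)\ne f(h)$. Every node in it then produces a hit. These twigs contain at most $\mu n$ nodes.

If such a twig is loose, it is mislabeled only when it is honest. It is then a component of $G-Z$ contained in $H\setminus B$. Since $Z\subseteq B$, it is also a component of $G[H\setminus B]$. At most $k$ of these twigs are among the components in Definition 3.2, contributing at most $2\tau k$ nodes. The rest contribute at most $\gamma n/4$. ∎

**Lemma 5.4.** Test a fixed labeling on $s$ independent uniform nodes, and accept it if its empirical error is at most $3\gamma/4$. A labeling with error rate above $\gamma$ is accepted with probability at most $e^{-\gamma s/32}$. A labeling with error rate at most $\gamma/2$ is rejected with probability at most $e^{-\gamma s/32}$.

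*Proof.* The multiplicative Chernoff bounds give $e^{-\gamma s/32}$ and $e^{-\gamma s/24}$, respectively. ∎

We now prove the theorem.

*Accuracy.* Stage $t$ records at most $t+1$ guesses, and its test sample is independent of them. By Lemma 5.4, it returns an inaccurate guess with probability at most $(t+1)e^{-2t}\le e^{-t}$. The sum over all stages is at most $2e^{-t_0}\le\delta/2$.

*Termination.* Let $t^*$ be the first stage parameter that is at least $b+k$. Then $t^*\le\max\{t_0,2(b+k)\}$. Suppose that stage $t=t^*$ is reached. If $\tau=0$, it returns the exact answer. Otherwise, Lemma 5.1 shows that it has at most $b\le t$ hits, so all $s$ draws are made.

Couple each draw with an independent uniform variable on $[0,1]$, so that a hit occurs when this variable is at most the current $\mu$. If $\mu>\gamma/8$ at every draw, then at most $t$ of these variables are below $\gamma/8$. Since $s\gamma/8\ge8t$, this has probability at most

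$$\mathbb P\big(\mathrm{Bin}(s,\gamma/8)\le t\big)\le e^{-(7/8)^2\cdot4t}\le e^{-3t}.$$

Outside this event, some recorded guess has $\mu\le\gamma/8$. Also $2\tau(b+k)\le\gamma n/8$. By Lemma 5.3, this guess has error rate at most $\gamma/2$, so it is rejected with probability at most $e^{-2t}$. Thus HUB continues beyond stage $t^*$ with probability at most $e^{-3t}+e^{-2t}\le\delta/2$.

*Queries.* If $\tau\ge1$, then $n/\tau\le32t/\gamma$. By Lemma 5.2, stage $t$ uses at most

$$32t/\gamma+2t+2s\le164t/\gamma$$

queries. If $\tau=0$, it uses $n<16t/\gamma$. Summing over $t\le t^*$ gives at most $328t^*/\gamma\le\mathcal Q^*$.

*Time.* GROW can be implemented as a graph search with a size counter for each twig. A split takes time $O(\tau)$. Since each split adds at least $\tau$ marks, one call performs at most $n/\tau$ splits and takes time $O(n+|E|)$. A stage makes at most $t+1$ calls, and $s=O(n)$ when $\tau\ge1$. It therefore takes time $O(t(n+|E|))$, including the test. Summing over stages completes the proof. ∎

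### 5.2 Proof of Theorem 3.4

Put $L=\lfloor1/(40\gamma)\rfloor\ge4$.

#### 5.2.1 The terms in $b$ and $k$

For $r\ge1$, take $rL$ disjoint paths, called blocks, each with $w=\lfloor n/(3rL)\rfloor$ nodes. For large $n$, we have $rw\ge12\gamma n$. Choose $r$ blocks uniformly at random and call them special. We use two constructions.

- **With $r=b$.** Join each block to its own gate node, and join every gate to a path on the remaining nodes. Corrupt the special blocks. Then $B$ consists of their $b$ gates, and $G[H\setminus B]$ is connected.
- **With $r=k-1$, if $k\ge2$.** Leave the blocks isolated and put a path on the remaining nodes. Corrupt the nonspecial blocks. Then $B=\emptyset$, and $G[H]$ has $k$ components.

In both cases $|I|\le n/3$, and $G$ does not depend on which blocks are special.

Flag a block if the output gives at least half of its nodes the label of a special block. Each wrong decision costs at least $w/2$ errors. An accurate output therefore makes at most $r/6$ wrong decisions. It flags at most $2r$ blocks, including at least $5r/6$ special ones.

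If $q+2r>rL$, then $q>rL/2$ and we are done. Otherwise, run the learner for at most $q$ queries, and then query one node in each of up to $2r$ flagged blocks. Query further blocks until exactly $q+2r$ distinct blocks have been inspected. By exchangeability, the expected number of special blocks inspected is $(q+2r)/L$. Hence

$$\frac{q+2r}{L}\ge\frac{15}{16}\cdot\frac{5r}{6}\ge\frac{3r}{4},$$

which gives $q\ge rL/4$. Since $\max\{b,k-1\}\ge(b+k)/3$, we obtain $q=\Omega((b+k)/\gamma)$.

#### 5.2.2 The term in $\delta$

We may assume $q\le L\log_{16}(1/\delta)$. Take $L$ gates, each with $w=\lceil3\gamma n\rceil$ private leaves, and join the gates to a path on the remaining nodes.

In the null instance, $I=\emptyset$. In the alternative, choose a uniform gate and corrupt all of its leaves except a uniform subset of size $u=\lfloor\gamma n/4\rfloor$. Both have budget one and fragmentation one. Since $w-u>2\gamma n$, no output is accurate for both.

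With probability at least $1/2$, the learner's random tape makes it succeed on the null instance within $q$ queries. Fix such a tape. For at least half the gates, this run queries at most $2q/L$ of their leaves. As $u/w\to1/12$, for large $n$ all queried leaves of such a gate are spared with probability at least $16^{-2q/L}$. The learner then sees the same answers under the alternative, and fails. Therefore

$$\delta\ge\tfrac14\,16^{-2q/L}.$$

Using $\delta\le1/16$, we get $q\ge(L/4)\log_{16}(1/\delta)$. Together with Section 5.2.1, this proves the theorem. ∎

### 5.3 Proofs of Lemma 3.5 and Proposition 3.7

*Proof of Lemma 3.5.* A set of size $|H|-m$ has at most $m$ frontier nodes in $G[H]$. Hence $|X|<\partial_m\le m$. Also $m\le|H|/8$.

Any union of components of $G[H\setminus X]$ has its frontier in $G[H]$ contained in $X$. Its size must therefore be below $m$ or above $|H|-m$. If every component had fewer than $m$ nodes, adding them one at a time would give a union with size in $[m,2m)$, a contradiction. So some component has at least $m$ nodes, and hence more than $|H|-m$. ∎

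*Proof of Proposition 3.7.* Let $G=K_{b,n-b}$, and corrupt each node of the large side independently with probability $1/3$. Then $|B|\le b$, and $|I|\le n/2$ with probability $1-o(1)$.

On that event, consider a set in the definition of $\partial_m$. If it lies in the large side, its frontier has size $b$. If it meets both sides, its frontier is its complement in $H$, of size at least $m\ge b$. If it lies in the small side, its frontier has size $|H|-b\ge b$. Thus $\partial_m=b$.

After $n/4$ queries, at least $n/2$ nodes of the large side remain unqueried. Given the transcript and the learner's random tape, each is mislabeled independently with probability at least $1/3$. The error therefore exceeds $n/8$ with probability $1-o(1)$. ∎

### 5.4 Proof of Proposition 4.1

Call $W$ a candidate if $|W|>n/2-m$ and $W$ is a component of $G-X$ for some $X$ with $|X|\le b$. Lemma 3.5 with $X=B$ gives a candidate contained in $H$. Thus a smallest candidate $W$ satisfies $|W|\le|H|$.

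Let $X$ be a set defining $W$, and let $K$ be the component of $G[H\setminus X]$ given by Lemma 3.5. Since $K$ is connected in $G-X$, there are two cases.

- If $K\subseteq W$, then $|H\setminus W|<m$ and $|W\cap I|\le|W|-|K|<m$.
- If $K\cap W=\emptyset$, then $|W\cap H|<m$. Hence $|W\cap I|>n/2-2m$, and so $|I\setminus W|<2m$.

One of $W$ and $V\setminus W$ is therefore within distance $3m\le3\gamma n/8$ of $I$. It labels a uniform node correctly with probability at least $13/16$. By Hoeffding's inequality, a majority vote over $O(\log(1/\delta))$ uniform queries identifies it with probability at least $1-\delta$. ∎

### 5.5 Proof of Theorem 4.2

A *separator* of $G[W]$ is a partition $(P,X,Q)$ of $W$ with no edge between $P$ and $Q$, with $|P|\le|Q|$, and with $P\cup X\ne\emptyset$. Its *ratio* is $|X|/|P\cup X|$. We use the following result.

**Theorem 5.5 (Feige, Hajiaghayi and Lee [10]).** There is a randomized polynomial-time algorithm that, on a graph with at most $n$ nodes, finds with high probability a separator whose ratio is within a factor $\rho=O(\sqrt{\log n})$ of the minimum.

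The sparsity $|X|/(|P\cup X||Q\cup X|)$ used in [10] gives the same approximation problem up to a factor of two. By repetition, we may assume that all our calls succeed, except with probability $\delta/2$. Since $n/m\le16/\gamma$, we can choose $C$ so that the hypothesis implies

$$\rho bn/m<\partial_m.\tag{2}$$

Set $W_0=V$. While $W_j\ne\emptyset$, compute a separator $(P_j,X_j,Q_j)$ of $G[W_j]$ and set $W_{j+1}=Q_j$. This takes at most $n$ calls and no queries. Call an index $j$ *terminal* if

- (a) its separator has ratio greater than $\rho b/m$, or
- (b) $|P_j|>n/2-m$.

Suppose that no $j<i$ is terminal. The sets $P_j\cup X_j$ are disjoint, so $X=\bigcup_{j<i}X_j$ has size at most $\rho bn/m$. By (2) and Lemma 3.5, $G[H\setminus X]$ has a component $K$ with $|K|>|H|-m\ge n/2-m$. No edges join distinct sets among $P_0,\dots,P_{i-1},W_i$, and each of these $P_j$ is too small to contain $K$. Therefore

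$$K\subseteq W_i,\qquad |H\setminus W_i|<m.$$

In particular, $W_i$ is nonempty. Since the chain eventually becomes empty, a terminal index exists. Let $i$ be the first.

Suppose that (a) holds at $i$. If $|I\cap W_i|\ge m$, then $B\cap W_i$ separates $I\cap W_i$ from $(H\setminus B)\cap W_i$. This separator has ratio at most $b/m$, because $|H\cap W_i|\ge m$ as well. That contradicts (a) and Theorem 5.5. Hence $|I\cap W_i|<m$, and $|W_i\triangle H|<2m$.

Suppose instead that (b) holds and (a) does not. Then $X\cup X_i$ also has size at most $\rho bn/m$. Its large honest component $K'$ lies in $P_i$ or in $Q_i$. Both sets have more than $n/2-m$ nodes, so both $Q_i$ and $V\setminus Q_i$ have fewer than $n/2+m$. Whichever of these last two contains $K'$ misses fewer than $m$ honest nodes and contains fewer than $2m$ corrupted ones.

In either case, a member of the chain or its complement is within distance $3m$ of $I$. If $b$ is given, this member can be computed, and $O(\log(1/\delta))$ queries choose between it and its complement as in Section 5.4.

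If $b$ is not given, keep one member of the chain for each value of $\lfloor|W_j|/m\rfloor$, together with its complement. This leaves at most $34/\gamma$ sets. Since the chain is nested, one of them is within distance $4m\le\gamma n/2$ of $I$. By Lemma 5.4 and a union bound, a common sample of size $O(\gamma^{-1}\log(1/(\gamma\delta)))$ selects an accurate set, except with probability $\delta/2$. ∎

### 5.6 Proof of Theorem 4.4

#### 5.6.1 The graph

Create a *gate* $(i,a)$ for each variable $i$ and value $a\in\mathbb F_p$, and join all $pN$ gates into a clique. Suppose that equation $j$ uses indices $i_1,i_2,i_3$. For each of its $p^2$ satisfying triples $y\in\mathbb F_p^3$, create a *tuple node* $(j,y)$ adjacent to $(i_1,y_1)$, $(i_2,y_2)$ and $(i_3,y_3)$. The three positions are treated separately even if indices repeat. The graph has $n=pN+p^2M$ nodes and is constructed without knowing $x$.

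Write $x^{(j)}=(x_{i_1},x_{i_2},x_{i_3})$. Let $I$ consist of the nodes $(j,x^{(j)})$ for the equations that $x$ satisfies. Its frontier is contained in $\{(i,x_i):i\le N\}$, so the budget is $b=N$. We have $|I|\le M\le n/2$, and $|I|\ge0.85M$ with probability $1-o(1)$. Also,

$$\gamma n\le M/30,\qquad m\ge M/320-1.$$

#### 5.6.2 Expansion

Say that a set $\Lambda$ of gates *covers* a tuple node if it contains all of that node's neighbors. Fix $x$ and $\Lambda$ with $|\Lambda|\le\alpha N$. Let $Y_j\in[0,p^2]$ count the honest tuple nodes of equation $j$ covered by $\Lambda$.

The expected number of triples whose three gates lie in $\Lambda$ is $(|\Lambda|/N)^3\le\alpha^3$. Given the indices, a triple $y\ne x^{(j)}$ satisfies the equation with probability at most $1/(p-1)$. Indeed, choose a position where they differ, and condition on the additive noise and the other two coefficients. At most one value of the remaining coefficient works. Hence $\mathbb EY_j\le1/2000$.

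The $Y_j$ are independent, so Hoeffding's inequality gives

$$\mathbb P\Big(\sum_jY_j>\frac{M}{1000}\Big)\le\exp\Big(-\frac{2M}{2000^2p^4}\Big)\le e^{-2pN}.$$

There are at most $2^{pN}$ sets $\Lambda$. With probability $1-o(1)$, every set of at most $\alpha N$ gates therefore covers at most $M/1000$ honest tuple nodes.

On this event, let $S\subseteq H$ have a frontier $F$ in $G[H]$ with $|F|\le\alpha N$. Let $\Lambda$ be the set of gates in $F$.

- If $S$ contains no gate, then $\Lambda$ covers $S$. Thus $|S|\le M/1000<m$.
- If $S$ contains a gate, then all gates lie in $S\cup F$. Each node of $H\setminus(S\cup F)$ is a tuple node with no neighbor in $S$, so it is covered by $\Lambda$. Thus $|H\setminus S|\le\alpha N+M/1000\le M/500<m$.

Both strict inequalities hold for large $N$. It follows that $\partial_m>\alpha b$.

#### 5.6.3 Decoding

Given $\hat I$, let each of its tuple nodes cast three votes, one for each of its variable–value pairs. Let $z_i$ be a value with the most votes for variable $i$. Let $d_i$ count the occurrences of $i$ in equations satisfied by $x$.

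The true set $I$ casts $d_i$ votes for $x_i$ and none for other values. If $z_i\ne x_i$, then the missing correct votes and the added incorrect votes for $i$ total at least $d_i$. Consequently, if $\hat I$ is accurate,

$$\sum_{i:\,z_i\ne x_i}d_i\le3|\hat I\triangle I|\le M/10.$$

Thus $z$ satisfies at least $0.85M-0.1M=3M/4$ equations.

Finally, draw one random tape for the learner and simulate it on all $2^{q(N)}$ answer sequences. Stop any run that exceeds the query or time bound. Decode every output and keep the assignment satisfying the most equations. One sequence consists of the true labels, and that run is accurate with probability at least $2/3-o(1)$. The total time is $2^{q(N)}\mathrm{poly}(N)$. ∎
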